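# Exact Relaxation of Phase Angle Estimation for Large Mesh-Interconnected Systems at Inverse Polylogarithmic Noise

Claude

*Autonomous unpublished manuscript*

***Abstract*—We study weighted least squares estimation of the phase angles of a network from $m$ line measurements with independent circular Gaussian errors. This is phase synchronization. It is also power system state estimation from line flows, when the voltage magnitudes are known and the real and reactive meters of each line are equally accurate. Let $\Gamma$ bound the error variance of each line and the total variance along each loop of some cycle basis. We prove that if $\Gamma\le c/\log^3 m$, where $c>0$ is an absolute constant, then with high probability the semidefinite relaxation is exact and the rank-two relaxation has no spurious second-order stationary point. No assumption on degrees, planarity, or algebraic connectivity is needed. Already for $\Gamma\le c/\log m$, the global minimizer is, with high probability, the solution of a convex problem. It is then computed in nearly linear time if the true angle differences across lines are at most $\pi/2$. For suitable networks, exactness and the reduction to the convex problem both fail at $\Gamma=80/\ln m$.**

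## I. Introduction

Consider a connected network with $n$ buses and $m$ oriented lines, parallel lines being allowed. For a line $e=(a,b)$, write $(D\theta)_e=\theta_a-\theta_b$. Unknown angles $\theta^*\in\mathbb R^n$ are observed through

$$z_e=e^{i(D\theta^*)_e}+\sigma_e\xi_e \tag{1}$$

where $\sigma_e>0$, and the real and imaginary parts of all the $\xi_e$ are independent standard normal variables. With $w_e=\sigma_e^{-2}$, the maximum likelihood estimate solves the unconstrained problem

$$\min_{\theta\in\mathbb R^n}J(\theta),\qquad J(\theta)=\tfrac12\sum_e w_e\,\bigl|z_e-e^{i(D\theta)_e}\bigr|^2. \tag{2}$$

Uniqueness of a minimizer is always understood modulo $2\pi$ and up to a common shift of the angles.

Lin and Lin [1] developed a fast descent method for nonlinear large mesh-interconnected systems and tested it on weighted least squares state estimation from line flows. Their convergence theorem states that $\nabla J\to0$. This leaves open whether the desired estimate has been found, since state estimation has spurious local minima [2]. Reaching the global minimum in polynomial time is a long-standing goal of the field [3].

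For the angle problem (2), the standard route to the global minimum replaces each $e^{i\theta_a}$ by a unit vector $Y_a\in\mathbb C^d$:

$$\min_{|Y_1|=\cdots=|Y_n|=1}J_d(Y),\qquad J_d(Y)=\tfrac12\sum_{e=(a,b)}w_e\,|Y_a-z_eY_b|^2. \tag{3}$$

For $d=1$ this is (2). For $d=n$ it is equivalent, through the Gram matrix $M$ of the $Y_a$, to the semidefinite program

$$\min_{M\succeq0,\ M_{aa}=1}\ \tfrac12\sum_{e=(a,b)}w_e\bigl(1+|z_e|^2-2\operatorname{Re}(\bar z_eM_{ab})\bigr). \tag{4}$$

Relaxations of this kind are observed to be exact on large sparse networks, both in power systems [4] and in robot mapping [6]; see also [5]. Nearly optimal guarantees are known for the complete graph [7]. The guarantees for general graphs in [8] and [9] depend on the algebraic connectivity. On a square grid they require errors of order $1/n$ or smaller.

In this paper we show that errors of order $(\log n)^{-3/2}$ are admissible on the grid, and on every network of bounded degree whose cycles are generated by loops of bounded length. More generally, call $\Gamma$ a *mesh bound* if $\sigma_e^2\le\Gamma$ for every line and the loops $c$ with

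$$\sum_{e\in c}\sigma_e^2\le\Gamma \tag{5}$$

span the real cycle space. Under model (1), if $\Gamma\ln^3(2m)$ is below an absolute constant, then with high probability (4) is exact and (3) has no spurious local minimum for any $d\ge2$.

The proof has three steps. First, a better solution than the one with the true winding numbers would have to change the winding numbers around some loops. Second, the possible changes form a lattice, and Gaussian concentration excludes all of them at once. Third, the term that could make the relaxation inexact is a sum of signed areas. Signed area is an integral of winding numbers, so the same lattice estimate controls this term at the price of one logarithm.

## II. Solution Method

### A. The Convexified Problem and the Winding Lattice

For a vector $u$ indexed by the lines, put $\|u\|^2=\sum_ew_e|u_e|^2$. For real $u$, let $[u]$ be its componentwise reduction modulo $2\pi$ to $(-\pi,\pi]$. A *circulation* is a vector $c\in\mathbb R^m$ with $D^Tc=0$. A loop is identified with its signed indicator vector, which is a circulation.

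*1) The Convexified Problem:* Write

$$z_e=r_ee^{i\alpha_e},\qquad \alpha=D\theta^*+\varphi,\qquad \varphi\in(-\pi,\pi]^m,$$

with $r_e=|z_e|$, and let $k_e=w_er_e$. Up to an additive constant,

$$J(\theta)=\sum_ek_e\bigl(1-\cos(\alpha-D\theta)_e\bigr). \tag{6}$$

Let $\psi$ be the even $C^2$ function that equals $1-\cos x$ for $|x|\le\pi/3$ and has $\psi''=1/2$ elsewhere. Then $1/2\le\psi''\le1$, and $\psi(x)\ge1-\cos x$ for all $x$. Define

$$\tilde J(\theta)=\sum_ek_e\,\psi\bigl((\alpha-D\theta)_e\bigr). \tag{7}$$

This convex function has a minimizer $\hat\theta$, unique up to a common shift. Its definition uses the true branch $\alpha$ of $\arg z$, whose recovery is treated in Section II-D. Put

$$t=\alpha-D\hat\theta,\qquad f_e=k_e\psi'(t_e). \tag{8}$$

The optimality condition for (7) says that $f$ is a circulation.

*2) The Winding Lattice:* Let $\Pi$ be the orthogonal projection of $\mathbb R^m$, in the norm $\|\cdot\|$, onto the orthogonal complement of the range of $D$. Note that $c^T\Pi u=c^Tu$ for every circulation $c$. Set

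$$\Lambda=\Pi(2\pi\mathbb Z^m).$$

A vector in the range of $\Pi$ is determined by its sums around loops. For vectors of $\Lambda$ these sums lie in $2\pi\mathbb Z$, so $\Lambda$ is a lattice. For $u\in\Lambda$, the number $\|u\|^2$ is the least quadratic cost of the corresponding change of winding numbers.

Our probability bounds involve the two quantities

$$Z(s)=\sum_{u\in\Lambda\setminus\{0\}}e^{-s\|u\|^2},\qquad \tau=5\sum_e e^{-1/(200\sigma_e^2)}. \tag{9}$$

The first measures how easily the winding numbers can change. The second accounts for large errors on single lines. All proofs are given in the Appendix.

*Lemma 2.1:* Let $\Gamma$ be a mesh bound and $s>0$. Then $Z(s)\le4m\,e^{-4\pi^2s/\Gamma}$ whenever the right-hand side is at most one.

*Remark 2.1:* The description of angle estimation by an integer lattice on the cycle space, and the use of loops of small variance, are due to Carlone and Censi [10], who treat a wrapped quadratic cost. Lemma 2.1 is the smoothing bound of Micciancio and Regev [11], specialized to integer circulations.

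*Lemma 2.2:* For $\varepsilon>0$, let $\mathcal E(\varepsilon)$ be the event that

$$0.9\le r_e\le1.1,\qquad|\varphi_e|\le\pi/3,\qquad|t_e|\le1/4\qquad\text{for all }e \tag{10}$$

and

$$|f^Tu|\le\varepsilon\|u\|^2\qquad\text{for all }u\in\Lambda. \tag{11}$$

Then $\Pr\mathcal E(\varepsilon)\ge1-\tau-Z(\varepsilon^2/6)$.

### B. Global Optimality

*Theorem 2.1:* Under model (1), the following hold for every connected network.

a) With probability at least $1-\tau-Z(1/2400)$,

$$J(\theta)-J(\hat\theta)\ge\tfrac1{20}\bigl\|[D(\theta-\hat\theta)]\bigr\|^2\qquad\text{for all }\theta\in\mathbb R^n. \tag{12}$$

In particular, $\hat\theta$ is then the unique global minimizer of (2).

b) The probability that $\hat\theta$ is a global minimizer of (2) is at most $\tau+1/(1+Z(1))$.

*Remark 2.2:* Multiplying every $\sigma_e$ by $\lambda$ replaces $Z(s)$ by $Z(s/\lambda^2)$. Hence, in the range where $\tau$ is negligible, Theorem 2.1 locates within a factor of $49$ the noise level at which $\hat\theta$ ceases to be globally optimal.

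### C. Exactness of the Relaxations

Condition (11) concerns only integer changes of the winding numbers. The following deterministic inequality turns it into a bound for arbitrary complex vectors. It is the main step of the paper.

*Lemma 2.3:* If a circulation $f$ satisfies (11), then for every $y\in\mathbb C^n$,

$$\Bigl|\sum_{e=(a,b)}f_e\operatorname{Im}(y_a\bar y_b)\Bigr|\le21\,\varepsilon\ln(2m)\,\|Dy\|^2. \tag{13}$$

A feasible point of (3) is *second-order stationary* if, on the product of the spheres, the gradient of $J_d$ vanishes and its Hessian is nonnegative definite. Every local minimizer has this property.

*Theorem 2.2:* Under model (1), on any connected network, let $\varepsilon_m=1/(210\ln(2m))$. With probability at least $1-\tau-Z(\varepsilon_m^2/6)$, both of the following hold.

a) The semidefinite program (4) has the unique solution $M_{ab}=e^{i(\hat\theta_a-\hat\theta_b)}$, and $\hat\theta$ is the unique global minimizer of (2).

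b) For every $d\ge2$, every second-order stationary point of (3) is a global minimizer. It has the form $Y_a=e^{i\hat\theta_a}v$ for a single unit vector $v\in\mathbb C^d$.

Thus, where $\tau$ is negligible, the relaxations are exact up to a noise level within a factor $O(\log m)$ of the threshold in Theorem 2.1. For mesh-interconnected systems the conditions take a simple form.

*Corollary 2.1:* Under model (1), let $\Gamma$ be a mesh bound.

a) If $\Gamma\le1/(400\ln(2m))$, then (12) holds with probability at least $1-3/m$.

b) If $\Gamma\le1/(13600\ln^3(2m))$, then both conclusions of Theorem 2.2 hold with probability at least $1-3/m$.

*Remark 2.3:* The constants have not been optimized. The tangent directions used for Theorem 2.2 b) come from the noiseless analysis of Markdahl, Thunberg, and Gonçalves [14], developed further by McRae and Boumal [9]. The proof of Theorem 2.1 b) adapts a Voronoi cell argument from [12]. Bounding a signed area through winding numbers has a continuous counterpart in the Jacobian estimates of Ginzburg–Landau theory [13].

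### D. The Algorithm and Its Convergence

By Theorem 2.1, it suffices to minimize (7). We use the approximate scaled gradient method, as in [1], with a fixed Laplacian as the scaling matrix. The branch $\alpha$ can be recovered in either of two cases.

*Case i):* The true angles have real representatives with $|(D\theta^*)_e|\le\pi/2$ on every line.

*Case ii):* A mesh bound $\Gamma$ and a basis of loops satisfying (5) are given.

*1) The Algorithm:*

*Step 0:* In case i), set $\alpha'=\arg z$. In case ii), set $\alpha'_e=\arg z_e$ on a spanning tree, and find the other components from the equations $c^T\alpha'=[c^T\arg z]$, one for each basis loop $c$. Form $\tilde J$ with $\alpha'$ in place of $\alpha$.

*Step 1:* Set $C=D^T\operatorname{diag}(k)D$, $\theta^0=0$, and $\nu=0$.

*Step 2:* With $q(s)=\frac12s^TCs+\nabla\tilde J(\theta^\nu)^Ts$, find $s^\nu$ such that $q(s^\nu)\le\frac12\min q$.

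*Step 3:* Set $\theta^{\nu+1}=\theta^\nu+s^\nu$, increase $\nu$ by one, and return to Step 2.

*2) Convergence of the Algorithm:*

*Theorem 2.3:* Under model (1), the iterates satisfy

$$J(\theta^\nu)-\min J\le(3/4)^\nu\,\tilde J(\theta^0)\qquad\text{for all }\nu \tag{14}$$

with probability at least $1-\tau-Z(1/2400)$ in case i), and at least $1-11m\,e^{-1/(200\Gamma)}$ in case ii). Each iteration can be carried out in $m\log^{O(1)}m$ expected arithmetic operations. Step 0 takes $O(m)$ operations in case i), and also in case ii) if the basis consists of the bounded faces of a plane network. Otherwise it requires the solution of one linear system.

*Remark 2.4:* Once a reference angle is fixed, the block Gauss–Seidel with line search method of [1] also achieves the accuracy of Step 2 in finitely many cycles. The nearly linear bound uses the Laplacian solver of [15].

## III. Examples

### A. Power System State Estimation

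Let a line $(a,b)$ have series admittance $\eta$ and shunt admittance $\eta_0$ at bus $a$. The complex power entering it at $a$ is

$$P+iQ=\overline{(\eta+\eta_0)}\,|V_a|^2-\bar\eta\,|V_a||V_b|\,e^{i(\theta_a-\theta_b)}. \tag{15}$$

Suppose that the voltage magnitudes are known, and that $P$ and $Q$ are measured with independent Gaussian errors of a common standard deviation $s_e$. Solving (15) for the exponential gives (1) with

$$\sigma_e=\frac{s_e}{|\eta|\,|V_a||V_b|}.$$

The weighted least squares objective is then exactly (2), as observed in [4]. Lines may be lossy, and meters at both ends of a line count as two parallel lines. The results of Section II apply to the network of metered lines, provided it is connected. They do not cover unknown magnitudes, bus injection measurements, or bad data.

### B. Conventional Guarantees

Let $\lambda_2$ be the algebraic connectivity of the unweighted network. For synchronization of rotations, Eriksson *et al.* [8] prove exactness when all residual angles at a stationary point are below roughly $\lambda_2$ divided by the maximum degree. For orthogonal matrices of fixed size, McRae and Boumal [9] prove exactness and the absence of spurious minima when the error matrix has norm at most a constant times $\lambda_2/\sqrt n$. Their result for complex rank two assumes exact measurements.

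These conditions allow adversarial errors, whereas ours use the randomness in (1). On the complete graph, [7] admits much larger random errors than we do. The gain here is for sparse networks with small $\lambda_2$. For state estimation with unknown magnitudes, [17] gives error bounds for penalized conic relaxations.

### C. Grids

Take an $N\times N$ grid, so that $n=N^2$, with all $\sigma_e=\sigma$. Here $\lambda_2$ is of order $1/n$, and the two conditions above require errors of order $n^{-1}$ and $n^{-3/2}$.

The unit squares give the mesh bound $\Gamma=4\sigma^2$. By Corollary 2.1, $\hat\theta$ is globally optimal with high probability for $\sigma\le c(\ln n)^{-1/2}$. The conclusions of Theorem 2.2 hold with high probability for $\sigma\le c(\ln n)^{-3/2}$. The same is true for cubic grids.

### D. Networks on Which the Conclusions Fail

Let a *cell* consist of two hub buses joined by three disjoint paths of $L=10^4$ lines each. Form a chain of cells in which consecutive cells share one hub. Take $\sigma_e^2=40/(L\ln m)$ on every line, so that $\Gamma=80/\ln m$ is a mesh bound.

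*Proposition 3.1:* As the number of cells tends to infinity, with probability tending to one, $\hat\theta$ is not a global minimizer of (2), and (4) has no solution of rank one.

Hence the condition in Corollary 2.1 a) is optimal up to a constant factor, and that in b) is optimal up to a factor $O(\log^2m)$.

## IV. Conclusion

For angle estimation from line measurements with circular Gaussian errors, short loops can take the place of a spectral gap. When the variance along the loops of a basis is inverse polylogarithmic in the size of the system, the semidefinite relaxation certifies the global minimum with high probability. One additional complex coordinate per bus then removes all spurious local minima. We have not determined whether $\ln^3(2m)$ in Corollary 2.1 b) can be replaced by $\ln(2m)$.

## Appendix

Throughout, $W=\operatorname{diag}(w_e)$.

*Proof of Lemma 2.1:* The Fourier transform of a Gaussian is positive. Poisson summation therefore gives, for every $v$ in the range of $\Pi$,

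$$\sum_{u\in\Lambda}e^{-s\|u-v\|^2}\le\sum_{u\in\Lambda}e^{-s\|u\|^2}=1+Z(s).$$

Let $c$ be a loop satisfying (5). The vector $W^{-1}c$ lies in the range of $\Pi$, has squared norm at most $\Gamma$, and has weighted inner product $c^Tu$ with $u$. Completing the square gives, for $\lambda>0$,

$$\sum_{u\in\Lambda}e^{-s\|u\|^2+\lambda c^Tu}\le e^{\lambda^2\Gamma/(4s)}\,(1+Z(s)).$$

Take $\lambda=4\pi s/\Gamma$. It follows that the vectors with $c^Tu\ge2\pi$ contribute at most $e^{-4\pi^2s/\Gamma}(1+Z(s))$ to $Z(s)$.

Every nonzero $u\in\Lambda$ has $|c^Tu|\ge2\pi$ for one of at most $m$ basis loops. Thus $Z(s)\le2m\,e^{-4\pi^2s/\Gamma}(1+Z(s))$, and the lemma follows. □

*Proof of Lemma 2.2:* Let $p_e=e^{-1/(200\sigma_e^2)}$. Call $r$ *good* if every $r_e$ lies in $[0.9,1.1]$, and let $B=[-\pi/3,\pi/3]^m$. Since $\Pr(|\sigma_e\xi_e|>0.1)=p_e$,

$$\Pr(r\text{ good and }\varphi\in B)\ge1-\textstyle\sum_ep_e. \tag{A1}$$

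*A comparison law.* Given $r$, the density of $\varphi$ on $(-\pi,\pi]^m$ is proportional to $\exp(-\sum_ek_e(1-\cos\varphi_e))$. For good $r$, let $\mu_r$ be the probability measure on $\mathbb R^m$ with density proportional to $e^{-\Psi}$, where $\Psi(\varphi)=\sum_ek_e\psi(\varphi_e)$. Then

$$0.45\,W\preceq\nabla^2\Psi\preceq1.1\,W. \tag{A2}$$

We use the following concentration inequality [16]. If the negative logarithm of a density on Euclidean space has Hessian at least $\rho I$, then a $\lambda$-Lipschitz function exceeds its mean by $s$ with probability at most $e^{-\rho s^2/(2\lambda^2)}$. Since $\mu_r$ is symmetric, every odd function $F$ that is $\lambda$-Lipschitz for $\|\cdot\|$ satisfies

$$\mu_r(F\ge s)\le e^{-0.225\,s^2/\lambda^2},\qquad s\ge0. \tag{A3}$$

The coordinate $\varphi_e$ is $\sigma_e$-Lipschitz, so $\mu_r(B^c)\le2\sum_ep_e$.

The two densities are proportional on $B$. Hence, given good $r$, we can couple $\varphi$ with a sample $\tilde\varphi$ of $\mu_r$ so that $\varphi=\tilde\varphi\in B$ with probability $\min\{\Pr(\varphi\in B\mid r),\mu_r(B)\}$. With (A1), this gives

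$$\Pr(r\text{ good and }\varphi=\tilde\varphi\in B)\ge1-3\textstyle\sum_ep_e. \tag{A4}$$

*Dependence on the errors.* Fix a good $r$. The vectors $t$ and $f$ of (8) are defined for every $\varphi\in\mathbb R^m$. They do not depend on $\theta^*$, and they are odd in $\varphi$ because $\psi$ is even.

Consider two values of $\varphi$, and denote differences by $\Delta$. By the mean value theorem, $\Delta f=K\Delta t$ for a diagonal $K$ with $0.45W\preceq K\preceq1.1W$. Now $\Delta f$ is a circulation, and $\Delta t-\Delta\varphi$ is in the range of $D$. Therefore $\Delta t^TK\Delta t=\Delta t^TK\Delta\varphi$, and the Cauchy–Schwarz inequality gives

$$\Delta t^TK\Delta t\le\Delta\varphi^TK\Delta\varphi\le1.1\|\Delta\varphi\|^2.$$

Consequently,

$$|\Delta t_e|^2\le2.45\,\sigma_e^2\|\Delta\varphi\|^2,\qquad|\Delta f^Tu|\le1.1\,\|u\|\,\|\Delta\varphi\|.$$

By (A3), for each line $e$ and each nonzero $u\in\Lambda$,

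$$\mu_r(|t_e|>1/4)\le2p_e,\qquad\mu_r\bigl(f^Tu>\varepsilon\|u\|^2\bigr)\le e^{-\varepsilon^2\|u\|^2/6}. \tag{A5}$$

Sum these bounds, use $\Lambda=-\Lambda$, and add the failure probability in (A4). The total is $\tau+Z(\varepsilon^2/6)$. □

*Proof of Theorem 2.1:* a) Assume $\mathcal E(1/20)$. By (10), $f_e=k_e\sin t_e$. Put $\delta=[D(\theta-\hat\theta)]$. From (6),

$$J(\theta)-J(\hat\theta)=\sum_ek_e\bigl\{\cos t_e\,(1-\cos\delta_e)+\sin t_e\,(\delta_e-\sin\delta_e)\bigr\}-f^T\delta.$$

For $|x|\le\pi$ we have $1-\cos x\ge2x^2/\pi^2$ and $|x-\sin x|\le x^2/\pi$. The sum is therefore at least

$$0.9\Bigl(\frac{2\cos(1/4)}{\pi^2}-\frac{\sin(1/4)}{\pi}\Bigr)\|\delta\|^2\ge\tfrac1{10}\|\delta\|^2.$$

Moreover $\delta-D(\theta-\hat\theta)\in2\pi\mathbb Z^m$, so $\Pi\delta\in\Lambda$. By (11), $f^T\delta=f^T\Pi\delta\le\|\delta\|^2/20$. This proves (12), and Lemma 2.2 gives the probability.

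b) Fix a good $r$, and define

$$E(\varphi)=\min_h\Psi(\varphi-Dh),\qquad A=\{\varphi:\ E(\varphi)\le E(\varphi+u)\text{ for all }u\in\Lambda\}.$$

Suppose that all $|t_e|\le1/4$ and that $\hat\theta$ minimizes $J$. Then, for every $p\in\mathbb Z^m$,

$$E(\varphi)=\min_h\sum_ek_e\bigl(1-\cos(\varphi-Dh)_e\bigr)\le E(\varphi+2\pi p)=E(\varphi+2\pi\Pi p).$$

Thus $\varphi\in A$. By (A4) and the first bound in (A5), it remains to show that $\mu_r(A)\le1/(1+Z(1))$.

If $\varphi\in(A+u)\cap(A+u')$ with $u\ne u'$ in $\Lambda$, then $E(\varphi-u)=E(\varphi-u')$. Since $u-u'$ is not in the range of $D$, the function $E$ is strictly convex on every line parallel to $u-u'$. The equality therefore holds for at most one $\varphi$ on each such line. Hence the translates of $A$ overlap only in null sets.

By (A2) and the inequality of the arithmetic and geometric means,

$$e^{-\Psi(\varphi+u)}+e^{-\Psi(\varphi-u)}\ge2e^{-\Psi(\varphi)}e^{-0.55\|u\|^2}.$$

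Integrating over $A$ and summing over $\Lambda$ gives

$$1\ge\sum_{u\in\Lambda}\mu_r(A+u)\ge\mu_r(A)\,(1+Z(1)).\qquad\square$$

*Proof of Lemma 2.3:* Draw each line $e=(a,b)$ in the complex plane as the segment from $y_b$ to $y_a$. For a point $p$ on none of the segments, put

$$\beta_a=\arg(y_a-p),\qquad\delta(p)=[D\beta].$$

Thus $\delta_e(p)$ is the signed angle that segment $e$ subtends at $p$.

For a loop $c$, the number $c^T\delta(p)/(2\pi)$ is the winding number about $p$ of the corresponding closed polygon. Its integral over the plane is the signed area $\frac12\sum_ec_e\operatorname{Im}(y_a\bar y_b)$. Every circulation is a linear combination of loops, so

$$\sum_ef_e\operatorname{Im}(y_a\bar y_b)=\frac1\pi\int_{\mathbb C}f^T\delta(p)\,dp. \tag{A6}$$

*Removing the small angles.* Fix $p$. For each $e=(a,b)$ with $|\delta_e|\le\pi/m$, mark the arc of the unit circle from $\beta_b$ to $\beta_b+\delta_e$. The marked set has measure at most $\pi$. Hence there is a nondecreasing $2$-Lipschitz function $\chi:\mathbb R\to\mathbb R$ that is constant along each marked arc and satisfies $\chi(x+2\pi)=\chi(x)+2\pi$. It is obtained by taking slope zero on the marked set and a constant slope elsewhere.

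Define $\delta'_e=\chi(\beta_b+\delta_e)-\chi(\beta_b)$, and write $\delta=D\beta+2\pi\ell$ with $\ell\in\mathbb Z^m$. Since $\beta_b+\delta_e=\beta_a+2\pi\ell_e$, we have $\delta'=D\chi(\beta)+2\pi\ell$. Therefore $\Pi\delta'=\Pi\delta\in\Lambda$.

Moreover $|\delta'_e|\le2|\delta_e|$ for every $e$, and $\delta'_e=0$ when $|\delta_e|\le\pi/m$. By (11),

$$|f^T\delta(p)|\le\varepsilon\|\delta'\|^2\le4\varepsilon\sum_ew_e\,\delta_e(p)^2\,\mathbf 1\{|\delta_e(p)|>\pi/m\}. \tag{A7}$$

*Integration.* Let $h=|y_a-y_b|$. We claim that, for $0<s\le\pi$, the set $\{p:|\delta_e(p)|\ge s\}$ has area at most $8h^2/s^2$. For $s\le\pi/2$, the inscribed angle theorem places it in two discs of radius $h/(2\sin s)\le\pi h/(4s)$. For $s>\pi/2$, it lies in the disc that has the segment as a diameter, and $\pi/4\le8/\pi^2$. This proves the claim. Hence

$$\int_{\mathbb C}\delta_e^2\,\mathbf 1\{|\delta_e|>\pi/m\}\,dp\le8h^2+\int_{\pi/m}^{\pi}2s\,\frac{8h^2}{s^2}\,ds=(8+16\ln m)\,h^2. \tag{A8}$$

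Combine (A6)–(A8), and note that $(4/\pi)(8+16\ln m)\le21\ln(2m)$. □

*Proof of Theorem 2.2:* Assume $\mathcal E(\varepsilon_m)$, which has the stated probability by Lemma 2.2. Define the Hermitian form

$$H(y)=\sum_{e=(a,b)}\Bigl\{\tfrac12k_e\cos t_e\,|y_a-y_b|^2-f_e\operatorname{Im}(y_a\bar y_b)\Bigr\}=\sum_{a,b}S_{ab}\,y_a\bar y_b.$$

Since $f_e=k_e\sin t_e$, the line $e=(a,b)$ contributes $-\frac12k_ee^{-it_e}$ to $S_{ab}$ and its conjugate to $S_{ba}$. Evaluating $H$ at the all-ones vector gives $\sum_{a,b}S_{ab}=0$. By (10) and Lemma 2.3,

$$H(y)\ge\bigl(0.45\cos(1/4)-0.1\bigr)\|Dy\|^2\ge\tfrac13\|Dy\|^2. \tag{A9}$$

Let $Y$ be feasible for (3). Put $X_a=e^{-i\hat\theta_a}Y_a$ and $x_{ab}=\langle X_a,X_b\rangle$, the inner product being linear in its first argument. Also put $\|DX\|^2=\sum_ew_e|X_a-X_b|^2$. Expanding (3) gives

$$F:=J_d(Y)-J(\hat\theta)=\sum_ek_e\bigl(\cos t_e-\operatorname{Re}(e^{-it_e}x_{ab})\bigr)=\sum_{a,b}S_{ab}x_{ab}.$$

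This is the sum of the values of $H$ at the $d$ coordinate vectors of $X$. By (A9),

$$F\ge\tfrac13\|DX\|^2. \tag{A10}$$

a) By (A10) and connectedness, $J_d(Y)\ge J(\hat\theta)$, with equality exactly when all the $X_a$ coincide. Taking $d=1$ proves the claim for (2). Every feasible matrix of (4) is the Gram matrix of unit vectors in $\mathbb C^n$, so taking $d=n$ proves the claim for (4).

b) Let $U$ be a tangent direction at $X$, so that $\operatorname{Re}\langle U_a,X_a\rangle=0$ for all $a$. Along the geodesic with initial velocity $U$,

$$X_a(s)=X_a+sU_a-\tfrac12s^2|U_a|^2X_a+O(s^3).$$

The coefficient of $s^2$ in $F$ is therefore

$$R(U)=\sum_{a,b}S_{ab}\Bigl(\langle U_a,U_b\rangle-\tfrac12\bigl(|U_a|^2+|U_b|^2\bigr)x_{ab}\Bigr).$$

At a second-order stationary point, $R(U)\ge0$ for every tangent $U$.

Let $g$ run through an orthonormal basis of $\mathbb C^d$ regarded as $\mathbb R^{2d}$, and take

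$$U^g_a=g-\operatorname{Re}\langle g,X_a\rangle\,X_a.$$

Using $\sum_g\operatorname{Re}\langle g,X_a\rangle\,g=X_a$, we obtain

$$\sum_g\langle U^g_a,U^g_b\rangle=2d-2+x_{ab}\operatorname{Re}x_{ab},\qquad\sum_g|U_a^g|^2=2d-1.$$

Since $\sum_{a,b}S_{ab}=0$, it follows that

$$\sum_gR(U^g)=-(2d-2)F-\sum_{a,b}S_{ab}\,(1-\operatorname{Re}x_{ab})\,x_{ab}.$$

The diagonal terms of the last sum vanish. As $|x_{ab}|\le1$ and $1-\operatorname{Re}x_{ab}=\frac12|X_a-X_b|^2$, the sum has modulus at most

$$\tfrac12\sum_ek_e|X_a-X_b|^2\le0.55\,\|DX\|^2.$$

For $d\ge2$, (A10) now gives

$$\sum_gR(U^g)\le\bigl(-\tfrac23+0.55\bigr)\|DX\|^2.$$

Second-order stationarity thus forces $DX=0$, which is the assertion. □

*Proof of Corollary 2.1:* In both parts,

$$\tau\le5m\,e^{-1/(200\Gamma)}\le\frac5{4m}.$$

We have $4\pi^2/2400\ge1/200$ and $4\pi^2\varepsilon_m^2/6\ge1/(6800\ln^2(2m))$. By Lemma 2.1, the relevant value of $Z$ is at most $4m/(2m)^2=1/m$ in each part. Apply Theorems 2.1 and 2.2. □

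*Proof of Theorem 2.3:* We work on $\mathcal E(1/20)$. In case i), (10) gives $|\alpha_e|\le5\pi/6$, so $\alpha'=\alpha$.

In case ii), the system in Step 0 is nonsingular, because a circulation supported on a tree is zero. For a basis loop $c$, the function $c^T\varphi$ is $\sqrt\Gamma$-Lipschitz. By (A3),

$$\mu_r(|c^T\varphi|\ge\pi)\le2e^{-2/\Gamma}.$$

Add these events to the union bound in the proof of Lemma 2.2. By Lemma 2.1, the total failure probability is at most $11m\,e^{-1/(200\Gamma)}$.

Outside the failure event, $c^T\alpha=c^T\varphi=[c^T\arg z]=c^T\alpha'$ for every basis loop. Hence $\alpha'-\alpha=Dh$ for some $h$. On the tree, the components of $Dh$ are multiples of $2\pi$, so we may take $h\in2\pi\mathbb Z^n$. Replacing $\alpha$ by $\alpha'$ therefore changes only the representative of $\hat\theta$.

Next, $\frac12C\preceq\nabla^2\tilde J\preceq C$. Consequently,

$$\tilde J(\theta^{\nu+1})\le\tilde J(\theta^\nu)+\tfrac12\min q,\qquad\min\tilde J\ge\tilde J(\theta^\nu)+2\min q.$$

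Each iteration thus multiplies $\tilde J-\min\tilde J$ by at most $3/4$. Since $\psi\ge1-\cos$, with equality at the residuals of $\hat\theta$,

$$J(\theta)-J(\hat\theta)\le\tilde J(\theta)-\min\tilde J.$$

Together with (12) and $\tilde J\ge0$, this proves (14).

Step 2 asks for a solution of the Laplacian system $Cs=-\nabla\tilde J(\theta^\nu)$ with relative error at most $1/\sqrt2$ in the seminorm defined by $C$. The algorithm of [15] achieves any fixed relative error in this seminorm in $m\log^{O(1)}m$ expected operations.

Finally, in a plane network the lines outside a spanning tree form a spanning tree of the dual graph. Root it at the outer face and process the faces from the leaves. Each equation of Step 0 then determines one new unknown, for a total of $O(m)$ operations. □

*Proof of Proposition 3.1:* Write $\sigma$ for the common value of the $\sigma_e$. In each cell, orient the three paths in the same direction. We may assume that $\theta^*=0$.

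The vector equal to $2\pi/L$ on one path and zero elsewhere differs from $2\pi$ times a coordinate vector by an element of the range of $D$. Its projection is a nonzero $u\in\Lambda$ with

$$\|u\|^2\le\frac{4\pi^2}{L\sigma^2}=\frac{\pi^2}{10}\ln m.$$

Different cells give different vectors, so $Z(1)\ge m^{1-\pi^2/10}/(3L)\to\infty$. Also $\tau=5m^{-1/4}\to0$. The first assertion follows from Theorem 2.1 b).

*A frustrated cell exists.* Index the paths of a cell by $j=-1,0,1$. Call the cell *frustrated* if $|z_e-e^{2\pi ij/(3L)}|\le10^{-7}$ on every line of path $j$, for each $j$.

If the $z_e$ had means $e^{2\pi ij/(3L)}$ instead of $1$, this event would have probability at least $1/2$ for large $m$. The likelihood ratio of that law to the true law has second moment at most

$$\exp\Bigl(\frac{2L\,(2\pi/(3L))^2}{\sigma^2}\Bigr)\le m^{1/4}.$$

By the Cauchy–Schwarz inequality, a cell is frustrated with probability at least $m^{-1/4}/4$. The $m/(3L)$ cells are independent, so with probability tending to one some cell is frustrated.

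*Its scalar cost.* Up to an additive constant and the factor $\sigma^{-2}$, the contribution of this cell to (3) is

$$\tfrac12\sum_er_e\,|Y_a-e^{i\arg z_e}Y_b|^2.$$

For $d=1$ this equals $\sum_er_e(1-\cos x_e)$, where $x_e\in(-\pi,\pi]$ are the residual angles. Let $x$ be the angle difference between the hubs, and let $\Phi_j$ be the sum of the $\arg z_e$ along path $j$. Then $|\Phi_j-2\pi j/3|\le0.01$. With $\gamma_j=|[\Phi_j-x]|$, the $|x_e|$ along path $j$ sum to at least $\gamma_j$.

Path $j$ costs at least $0.99\,\gamma_j^2/(2L)$. Indeed, if some $|x_e|>0.1$, that term alone exceeds $\pi^2/(2L)$. Otherwise $1-\cos x_e\ge0.999\,x_e^2/2$ on every line, and the Cauchy–Schwarz inequality applies.

Since $\min_x\sum_j[2\pi j/3-x]^2=8\pi^2/9$, we have

$$\sum_j\gamma_j^2\ge\bigl(\sqrt{8\pi^2/9}-0.02\bigr)^2>8.6.$$

The cell therefore costs more than $8.5/(2L)$ for every choice of scalar angles.

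*Its cost in rank two.* For $d=2$, place orthogonal unit vectors at the hubs. Absorbing the phases $\arg z_e$ along a path leaves its end vectors orthogonal. Join them by $L$ equal steps along a quarter of a great circle. The three paths together cost at most

$$1.01\cdot\frac{3(\pi/2)^2}{2L}<\frac{7.5}{2L}.$$

Cells share only hubs, so all the other cells can keep their optimal scalar costs after unitary rotations. Hence $\min J_2<\min J$, and (4) has no solution of rank one. □
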